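# On the Limit Weights of Elman Networks Trained With an Adaptive Dead Zone

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adaptive dead zone skips the weight update when the error is below a threshold and raises the threshold whenever an update is made. Song used this scheme to make the weights of an Elman network (EN) converge. This paper asks where they converge when the data are random and the noise bound is unknown. The answer depends on $\kappa\lambda$, where $\kappa$ is the ratio of the weight gain to the dead zone gain and $\lambda$ is the smallest eigenvalue of a Gauss–Newton matrix. Suppose that the noise density is positive at the edge of its support and that training starts near the true weights. If $\kappa\lambda<1$, training generically stalls at an error that does not vanish with the step size $\mu$. If $\kappa\lambda>1$, it ends within $O(\mu)$ of both the true weights and the noise bound, whereas ordinary gradient descent fluctuates at order $\sqrt\mu$. With a modified increment, accuracy $\varepsilon$ is reached with confidence $1-\delta$ after $O(\varepsilon^{-\alpha}\log(1/\delta))$ samples, where $\alpha<2$ is the edge exponent of the noise. This is minimax optimal in $\varepsilon$ and $\delta$. A constant-step gradient recursion that stores no data thus attains the fast rates known for set-membership and likelihood estimators.**

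***Index Terms*—Adaptive dead zone, bounded noise, Elman networks (ENs), minimax rate, weight convergence.**

## I. Introduction

Dead zones are a classical protection against weight drift under bounded noise [3]. When the noise bound is unknown, the dead zone can be estimated together with the weights [4]. Song [1] built such a scheme into an extended Elman backpropagation (eEBP) algorithm for ENs [2] and analyzed it with a Lyapunov function of the weight and dead zone errors.

A nonincreasing Lyapunov function does not locate the limit, and there is reason to expect a poor one. Every movement of the weights enlarges the dead zone, so the weights can travel only a finite distance before learning is switched off. This paper asks whether they reach the true weights first.

Existing results do not settle this question. Gradient training of recurrent networks converges locally with decreasing steps [5], [6], and with a constant step $\mu$ ordinary stochastic gradient descent fluctuates at order $\sqrt\mu$ [7]. These theories concern a regular equilibrium and lead to errors of order $T^{-1/2}$ after $T$ samples. With an adaptive dead zone, the desired limit is the vertex of a cone of equilibria, and the update frequency tends to zero as it is approached.

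Bounded noise permits much smaller errors. If the noise falls within $s$ of its bound with probability of order $s^\alpha$, $\alpha<2$, the optimal rate is typically $T^{-1/\alpha}$ [8]. Rates of this type are known for likelihood methods [8], [9], set-membership estimation [10], [11], and Chebyshev regression [13]. Zeng *et al.* [12] proved that $1/T$ is minimax for linear systems and that least squares misses it. Adaptation to an unknown noise law is studied in [14] and [15]. These estimators work from stored samples or constraints. A recursive ellipsoid algorithm with an estimated noise bound is known to be consistent [16]. We know of no earlier proof that a gradient recursion attains the fast minimax rate with an unknown noise bound, even for linear regression.

This paper proves that adaptive dead zone training does so above an explicit gain threshold, including when the recurrent weights are trained. For Song's increment and noise with a positive edge density, the threshold is shown to be sharp, and the exponent of the stalling error below it is determined. The equal gains used in [1] lie below the threshold.

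Section II describes the network and the algorithm. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

## II. ENs and Adaptive Dead Zone Training

### A. EN Structure and Data Model

An EN with input $u_t$, hidden state $x_t\in\mathbb R^m$, and output $y_t\in\mathbb R^h$ is given by

$$x_t=f(a_t^{(1)}),\quad a_t^{(1)}=W^Iu_t+W^Hx_{t-1},\qquad y_t=f(a_t^{(2)}),\quad a_t^{(2)}=W^Ox_t \tag{1}$$

where $f(a)=1/(1+e^{-4a})$ acts componentwise, so that $0<f'\le1$. Any subset of the weights may be trained. These form the vector $w\in\mathbb R^p$, and the others are fixed at their true values. The output Jacobian $J_t$ is computed by real-time recurrent learning (RTRL) [17]:

$$S_t=\operatorname{diag}f'(a_t^{(1)})\,(W^HS_{t-1}+\partial_wa_t^{(1)}),\qquad J_t=\operatorname{diag}f'(a_t^{(2)})\,(W^OS_t+\partial_wa_t^{(2)}). \tag{2}$$

Here $\partial_w$ holds the hidden states fixed, $x_{-1}\in[0,1]^m$, and $S_{-1}=0$. The normalization factor is $\rho_t=\rho(x_t,y_t,J_t)$, where $\rho\ge1$ is any locally Lipschitz function.

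The symbols $y_t,J_t,\rho_t$ denote the online quantities, computed with the current weights $w_t$. The symbols $y_t(w),J_t(w),\rho_t(w)$ denote their stationary versions, with the weights held at $w$ since $t=-\infty$. Let $w^*$ be the true weights, and assume the following.

- **(A1)** The inputs $u_t$, $t\in\mathbb Z$, are bounded, independent, and identically distributed (i.i.d.). The spectral norm of $W^H$ at $w^*$ is less than 1.
- **(A2)** The targets are $d_t=y_t(w^*)+\nu_t$. The noise is i.i.d. and independent of the inputs, and its law is invariant under orthogonal maps (symmetric, if $h=1$). Its norm has no atoms and is at most $b$. For some $c_0,\alpha>0$, $P(\|\nu\|>b-s)\sim c_0s^\alpha$ as $s\downarrow0$.
- **(A3)** The following matrix has smallest eigenvalue $\lambda>0$:

$$\Sigma=\frac{E[J_t(w^*)^TJ_t(w^*)/\rho_t(w^*)]}{h\,E[1/\rho_t(w^*)]}. \tag{3}$$

Uniform and truncated Gaussian noise have $\alpha=1$.

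Put $z=w^*-w$, $g_t(w)=y_t(w^*)-y_t(w)$, and $g_t=y_t(w^*)-y_t$. Let $\mathcal W=\{\|z\|\le R_0\}$ be a ball on which $\|W^H\|<1$. For weights in $\mathcal W$, $S_t$ stays bounded. The map $(x_{t-1},S_{t-1})\mapsto(x_t,S_t)$ is Lipschitz in $w$ and triangular with contracting diagonal parts. It is therefore a contraction in the norm $\|x\|+\eta\|S\|$ for small $\eta$. Iterating this contraction gives constants $L\ge1$ and $q<1$ with the following properties, as long as the weights have stayed in $\mathcal W$.

- **(P1)** The online and stationary $J_t$ and $\rho_t$ are bounded by $L$, and the stationary ones are $L$-Lipschitz in $w$. Since $J_t(w)=\partial y_t(w)/\partial w$, we have $\|g_t(w)\|\le L\|z\|$ and $\|g_t(w)-J_t(w)z\|\le L\|z\|^2$.
- **(P2)** Define the lag by $\ell_0=1$ and $\ell_{t+1}=q\ell_t+\|w_{t+1}-w_t\|$. Then $g_t,J_t,\rho_t$ differ from $g_t(w_t),J_t(w_t),\rho_t(w_t)$ by at most $L\ell_t$.
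- **(P3)** Changing inputs more than $k$ steps old changes $J_t(w)$ and $\rho_t(w)$ by at most $Lq^k$. By integration from $w$ to $w^*$, it changes $g_t(w)$ by at most $Lq^k\|z\|$.

### B. Training Algorithm

Fix a step size $\mu>0$, a gain ratio $\kappa>0$, an exponent $\theta\in[0,1]$, and an initial dead zone $\Delta_0\in(0,b)$. Define

$$\chi_\Delta(x)=x^{1-\theta}(x-\Delta)^\theta\ \text{ for }x\ge\Delta,\qquad\chi_\Delta(x)=0\ \text{ for }x<\Delta.$$

At each step, evaluate (1) and (2), form the error $e_t=d_t-y_t=g_t+\nu_t$ and its direction $n_t=e_t/\|e_t\|$, and set

$$\omega_t=\frac{\mu}{\rho_t}\chi_{\Delta_t}(\|e_t\|),\qquad w_{t+1}=w_t+\kappa\,\omega_tJ_t^Tn_t,\qquad\Delta_{t+1}=\Delta_t+\omega_t. \tag{4}$$

While the weights stay in $\mathcal W$, the growth of the dead zone bounds the distance that they travel:

$$\sum_{i=\tau}^{t-1}\|w_{i+1}-w_i\|\le\kappa L(\Delta_t-\Delta_\tau). \tag{5}$$

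*Remark 1:*

- Take $h=1$, $w=W^O$, $\theta=0$, $\kappa=1$, and $\rho_t=1+\|J_t\|^2$. Then (4) is the output-layer rule [1, (15)–(18)], with the constant $F'^{2,1}_{\min}$ treated as a free step size $\mu$.
- The hidden-layer rule [1, (19)–(21)] has the same form, with a gated extended gradient in place of (2). That gradient and the vector dead zone used in [1] for $h>1$ are not analyzed here.
- For $\theta=1$ the step is proportional to the excess error, as in set-membership filtering with a known bound [18].

## III. Convergence Proofs for the Limit Weights

Write $s=b-\Delta$, $X=(z,s)$, and $\beta=\alpha+\theta$. The desired limit is $X=0$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $\kappa,\theta,\Delta_0$, and on the sets in a statement. They never depend on $\mu$, $t$, the scale $r$, the accuracy $\varepsilon$, or the confidence parameter $\delta$.

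### A. Averaged Dynamics on All Scales

For $s<b$ and $e=g+\nu$, let

$$G(g,s)=E\big[\chi_{b-s}(\|e\|)\,e/\|e\|\big],\qquad D(g,s)=E\,\chi_{b-s}(\|e\|).$$

Averaging over the inputs with $w=w^*-z$ gives

$$A(z,s)=E\,\frac{J_t(w)^TG(g_t(w),s)}{\rho_t(w)},\qquad B(z,s)=E\,\frac{D(g_t(w),s)}{\rho_t(w)}.$$

The averaged equation, magnified by $1/r$ about $X=0$, is

$$\dot X=-F^r(X),\qquad F^r(X)=r^{-\beta}\big(\kappa A(rX),B(rX)\big). \tag{6}$$

Uniqueness of its solutions is not needed. Let $\psi=J_t(w^*)^Tn$, where $n$ is an independent uniform unit vector. Let $\mathbb E$ denote expectation under the law reweighted in proportion to $1/\rho_t(w^*)$. Then $\psi$ is bounded and symmetric, and $\mathbb E\psi\psi^T=\Sigma$.

*Lemma 1:* The functions $r^{-\beta}(G,D)(rg,rs)$ and $F^r(X)$ are jointly continuous in their arguments and extend continuously to $r=0$. For some $c_1>0$,

$$F^0(z,s)=c_1\,\mathbb E\big[(\kappa\psi,1)\,(s+\psi\cdot z)_+^\beta\big]. \tag{7}$$

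*Proof:* By (A2), $\|g+\nu\|$ has no atoms, so continuity for $r>0$ follows from dominated convergence.

Write $\nu=(b-\vartheta)n$, with $\vartheta$ and $n$ independent. For bounded $(g,s)$, only $\vartheta=O(r)$ contributes to $(G,D)(rg,rs)$. For such $\vartheta$, the vector $e=rg+\nu$ has norm $b+O(r)$ and direction $n+O(r)$, and

$$\|e\|-(b-rs)=r\big(s+n\cdot g+O(r)\big)-\vartheta.$$

The function $x\mapsto E[(x-\vartheta)^\theta;\vartheta\le x]$ is nondecreasing. By (A2) and integration by parts, it is asymptotic to $cx^\beta$ as $x\downarrow0$. Hence

$$r^{-\beta}(G,D)(rg,rs)\to c\,E[(n,1)(s+n\cdot g)_+^\beta]$$

uniformly on bounded sets. Finally, $g_t(w^*-rz)/r\to J_t(w^*)z$ by (P1), which gives (7). ∎

*Lemma 2:* Let $0<s<b$. Then $B(z,s)>0$. If $R_0$ is small enough, then $z\cdot A(z,s)>0$ for $0<\|z\|\le R_0$. If only output weights are trained, this holds for every $R_0$.

*Proof:* With positive probability, $\|\nu\|>\Delta$ and $g\cdot\nu\ge0$. Thus $D>0$ and $B>0$.

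Let $\Omega$ be a primitive of $\chi_\Delta$. Then $G(\cdot,s)$ is the gradient of the convex radial function $g\mapsto E\,\Omega(\|g+\nu\|)$. This function is minimized only at $0$, because

$$\Omega(\|\nu+g\|)+\Omega(\|\nu-g\|)\ge2\Omega(\|\nu\|),$$

with strict inequality if $g\ne0$ and $\|\nu\|>\Delta$. Therefore $G=\Gamma(\|g\|)\,g/\|g\|$, where $\Gamma$ is nondecreasing, $\Gamma(0)=0$, and $\Gamma>0$ elsewhere.

If only output weights are trained, each component of $J_t(w)z$ has the sign of the same component of $g_t(w)$. By (A3) these are not almost surely all zero, so $z\cdot A>0$.

In general, let $E'$ be expectation reweighted by $1/\rho_t(w)$, and write $g=g_t(w)$. Nondecreasing functions of $\|g\|$ have nonnegative covariance, so (P1) gives

$$\frac{z\cdot A}{E[1/\rho_t(w)]}\ge E'\big[\Gamma(\|g\|)(\|g\|-L\|z\|^2)\big]\ge E'\Gamma(\|g\|)\,\big(E'\|g\|-L\|z\|^2\big).$$

By (A3), $E'\|g\|\ge c\|z\|$ for small $z$, so the right side is positive. ∎

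From now on $R_0$ is fixed as in Lemma 2. It does not depend on $\kappa$. Along every solution of (6) with $r=1$, $\|z\|$ is nonincreasing while $s>0$.

The next lemma is a form of the ordinary differential equation method [7] that holds uniformly as $r\to0$, where updates become rare. Stopping times refer to the inputs and noise before time $t$.

*Lemma 3:* Let $I\subset[0,1]$ and $K\subset Q\subset\mathbb R^{p+1}$ be compact, with $r\|z\|<R_0$ and $rs<b$ on $I\times Q$. Let $U$ be an open set at positive distance from $K$. Suppose that, for every $r\in I$, every solution of (6) from $K$ visits $U$ before time $T_0$ without first leaving $Q$.

Let $\tau$ be a stopping time up to which the weights have stayed in $\mathcal W$. Let $r\in I\setminus\{0\}$ be known at time $\tau$, with $X_\tau\in rK$ and $\ell_\tau\le r$. Put $N=r^{1-\theta}/\mu$. Then, with conditional probability at least $1-Ce^{-cN}$, the process enters $rU$ at a time $\tau'$ with

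$$\tau'-\tau\le T_0\,r^{1-\beta}/\mu,\qquad\ell_{\tau'}\le Cr/N,$$

after at most $CN$ updates and without its weights leaving $\mathcal W$.

*Proof:* We may assume that $N$ is large. Let $Q'$ be a compact neighborhood of $Q$ satisfying the same strict bounds. Put $Y_t=X_t/r$ and $\mu_r=\mu r^{\beta-1}=r^\alpha/N$. Stop when $Y_t$ enters $U$, leaves $Q'$, or has made $\lfloor T_0/\mu_r\rfloor$ steps.

*Step 1 (size and frequency of updates).* If $Y_t\in Q'$ and $\ell_t\le r$, then $\|g_t\|\le Cr$. Thus $\|e_t\|-\Delta_t\le s_t+\|g_t\|\le Cr$, and $\omega_t\le C\mu r^\theta=Cr/N$. By induction, $\ell_t\le r$ until the process is stopped, and

$$\ell_t\le(q^{t-\tau}+C/N)\,r. \tag{8}$$

An update requires $\|\nu_t\|\ge b-Cr$, which has probability at most $Cr^\alpha$.

Divide time into blocks of length $\lceil\eta_1/\mu_r\rceil$, for a small fixed $\eta_1$. There are at most $T_0/\eta_1+1$ blocks. By Chernoff's bound, except with probability $Ce^{-cN}$, every block contains $O(\eta_1N)$ updates. Then $Y$ moves by $O(\eta_1)$ within each block.

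*Step 2 (averaging over the noise).* Given the past and $u_t$, the mean of $Y_{t+1}-Y_t$ is $-\mu_rH_r(g_t/r,s_t/r,J_t,\rho_t)$, where

$$H_r(g,s,J,\rho)=r^{-\beta}\rho^{-1}\big(\kappa J^TG(rg,rs),D(rg,rs)\big).$$

The centered increments are bounded by $C/N$. Their conditional variances sum to at most $(T_0/\mu_r)\,Cr^\alpha/N^2\le C/N$.

Freedman's inequality [19] states that a martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $V$, ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2ax))$. Apply it to each coordinate with both signs. The centered partial sums then stay below any fixed tolerance, except with probability $Ce^{-cN}$.

*Step 3 (averaging over the inputs).* Consider a block starting at time $j$. Replace the arguments of $H_r$ by

$$\big(g_t(w_j)/r,\ s_j/r,\ J_t(w_j),\ \rho_t(w_j)\big),$$

and then replace all inputs more than $k$ steps old by a fixed input. By (P1)–(P3) and (8), the arguments change by $O(\eta_1+q^k+1/N)$, except in the first $k$ steps of the block. By Lemma 1, $H_r$ is bounded and uniformly continuous on the relevant compact set, uniformly in $r\in I$. The resulting change in $H_r$ is therefore as small as desired.

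Given the past at time $j$, the modified terms after the first $k$ split into $k+1$ i.i.d. sequences. Their common mean is as close to $F^r(Y_j)$ as desired when $k$ is large. The block has at least $\eta_1N$ terms. By Hoeffding's inequality, their average is within any fixed tolerance of the mean, except with probability $Ce^{-cN}$.

An incomplete block contributes $O(\eta_1)$ to the sums weighted by $\mu_r$. Given $\eta>0$, choose $\eta_1$ small, then $k$ large, then $N$ large. With probability at least $1-Ce^{-cN}$,

$$\Big\|Y_t-Y_\tau+\mu_r\sum_{i=\tau}^{t-1}F^r(Y_i)\Big\|\le\eta \tag{9}$$

up to the stopping time.

*Step 4 (compactness).* For small $\eta$ and large $N$, every path satisfying (9) is stopped by entering $U$. Otherwise, take counterexamples with $\eta\to0$, $N\to\infty$, and $r$ converging in $I$. Parametrize them by the time $\mu_r(t-\tau)$. By (9), they are asymptotically equicontinuous.

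A subsequence then converges to a solution of (6) that starts in $K$ and avoids the open set $U$. This solution either lasts until $T_0$ or ends outside the interior of $Q'$. Both cases contradict the hypothesis.

Finally, reaching $U$ from $K$ takes at least $cN$ steps, so (8) gives $\ell_{\tau'}\le Cr/N$. ∎

The last lemma keeps the process near the origin forever. It uses the Lyapunov function of [1], centered at a slightly enlarged noise bound.

*Lemma 4:* There is $C_1\ge1$ such that the following holds when $r$ is small and $N=r^{1-\theta}/\mu$ is large. Suppose that the weights have stayed in $\mathcal W$ up to time $\tau$, that $\|X_\tau\|\le r$, and that $\ell_\tau\le r$. Then $X_t$ converges, and $\|X_t\|\le C_1r$ and $\omega_t\le Cr/N$ for all $t\ge\tau$.

*Proof:* Let $V_t=\|z_t\|^2/\kappa+(s_t+3Lr)^2$. Assume inductively that $V_t\le V_\tau$ and $\ell_t\le r$. Then $\|X_t\|\le C_1r$, so $w_t\in\mathcal W$. As in Step 1, $\omega_t\le Cr/N$ and $\ell_{t+1}\le r$.

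By (P1) and (P2), $\|J_tz_t-g_t\|\le Lr+Cr^2\le2Lr$. At an update, $n_t\cdot g_t=\|e_t\|-n_t\cdot\nu_t\ge-s_t$. Hence

$$\begin{aligned}V_{t+1}-V_t&=-2\omega_t\,(n_t\cdot J_tz_t+s_t+3Lr)+\omega_t^2\big(1+\kappa\|J_t^Tn_t\|^2\big)\\&\le-\omega_t\,(2Lr-Cr/N)\le0.\end{aligned}$$

This closes the induction. The dead zone is nondecreasing and bounded, so $w_t$ converges by (5). ∎

### B. Convergence Above the Threshold

Compare the weight error with the remaining gap $s$ by putting

$$v=z/s,\qquad\sigma=-\log s,\qquad M(v,s)=A(sv,s)/B(sv,s).$$

Then $\|M\|\le L$, and for $s>0$ equation (6) becomes

$$\frac{dv}{d\sigma}=v-\kappa M(v,rs). \tag{10}$$

By Lemma 1, $M$ extends continuously to $s=0$, with

$$M(v,0)=\frac{\mathbb E[\psi(1+\psi\cdot v)_+^\beta]}{\mathbb E(1+\psi\cdot v)_+^\beta}=\beta\Sigma v+O(\|v\|^2). \tag{11}$$

***Theorem 1:*** Assume (A1)–(A3) and

$$\kappa(\alpha+\theta)\lambda>1. \tag{12}$$

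There are $R,\varepsilon_0>0$ such that the following holds for $\|w_0-w^*\|\le R$, $0<\varepsilon\le\varepsilon_0$, and $\mu>0$. Put $\Lambda=1$ if $\theta<1$ and $\Lambda=\log(1/\varepsilon)$ if $\theta=1$. With probability at least

$$1-C\Lambda\exp(-c\,\varepsilon^{1-\theta}/\mu), \tag{13}$$

the weights and the dead zone converge, and

$$\|w_t-w^*\|\le\varepsilon,\quad|\Delta_t-b|\le\varepsilon\qquad\text{for all }t\ge\frac C\mu\int_\varepsilon^1x^{-\beta}\,dx. \tag{14}$$

Any $R<R_0$ is admissible if $\kappa$ is large enough. In particular, when only output weights are trained, any bounded set of initial weights is admissible for large $\kappa$.

*Proof:* We may assume that $\varepsilon^{1-\theta}/\mu$ is large, since otherwise (13) is vacuous for large $C$.

*An invariant cone.* Fix $\kappa_1\le\kappa$ with $\kappa_1\beta\lambda>1$. By (11) and continuity, there are $\gamma\in(0,1)$ and $0<r_1<\min(1,s_0,R_0)$ such that

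$$\kappa_1\,v\cdot M(v,s)>\gamma^2\qquad\text{for }\|v\|=\gamma,\ 0\le s\le r_1.$$

Thus, for every $\kappa\ge\kappa_1$, the field (10) points strictly inward on $\|v\|=\gamma$ whenever $rs\le r_1$. Take $I=[0,r_1]$ and

$$K=\{s=1,\ \|z\|\le\gamma\},\quad Q=\{\tfrac14\le s\le1,\ \|z\|\le\gamma s\},\quad U=\{\tfrac14<s<\tfrac12,\ \|z\|<\gamma s\}.$$

The speed $-\dot s$ is bounded below by a positive constant on $I\times Q$. Every solution from $K$ therefore reaches $s=1/3$ in bounded time, without leaving $Q$, and is then in $U$. Lemma 3 applies to these sets.

*Entering the cone.* Consider (6) with $r=1$, starting from $s=s_0$ and $\|z\|\le R$. If $R=\gamma r_1$, Lemma 2 shows that the solution lies in $r_1K$ when $s=r_1$.

For a larger $R<R_0$, Lemma 2 and compactness give $d\|z\|/ds\ge\kappa c'$ on $\{\gamma r_1\le\|z\|\le R,\ r_1\le s\le s_0\}$, with $c'>0$ independent of $\kappa$. The same conclusion then holds once $\kappa c'(s_0-r_1)\ge R$.

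In both cases the solution goes on to visit $r_1U$ in bounded time, within $\{r_1/4\le s\le s_0,\ \|z\|\le R\}$. By Lemma 3 with $I=\{1\}$, the process enters $r_1U$ within $C/\mu$ steps, with lag at most $C\mu$, except with probability $Ce^{-c/\mu}$.

*Descending through the scales.* Let $r$ be the current value of $s_t$. Then $X_t\in rK$ and $\ell_t\le r$. Lemma 3 takes the process into $rU$. The new value $r'$ of $s_t$ lies in $(r/4,r/2)$, the state lies in $r'K$, and the lag is at most $Cr/N\le r'$. The step can therefore be repeated.

Put $\bar r=\varepsilon/C_1$, and repeat while $r>\bar r/2$. At the end, $\|X_t\|\le\bar r$ and $\ell_t\le\bar r$. Lemma 4 gives convergence and $\|X_t\|\le\varepsilon$ from then on.

Each interval $(2^{j-1}\bar r,2^j\bar r]$ contains at most one of the scales used. The total failure probability and the total duration are therefore at most

$$Ce^{-c/\mu}+C\sum_j\exp\!\big(-c(2^j\bar r)^{1-\theta}/\mu\big)\qquad\text{and}\qquad\frac C\mu\Big(1+\sum_j(2^j\bar r)^{1-\beta}\Big),$$

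where $j\ge0$ and $2^j\bar r\le2$. These bounds give (13) and (14). ∎

The constants can be chosen uniformly for $w^*$ in a small compact neighborhood. Indeed, $F^r$ is jointly continuous in $w^*$, the strict inequalities above persist, and Step 4 of Lemma 3 can be run over $(w^*,r)$. The result can thus be compared with a minimax bound.

***Corollary 1:*** Under the conditions of Theorem 1, let $\theta<1$ and $1-\theta<\alpha<2$. For small $\varepsilon$ and $\delta\le1/8$, choose $\mu=\varepsilon^{1-\theta}/\log(1/\delta)$. With probability at least $1-\delta$,

$$\|w_t-w^*\|\le C\varepsilon\qquad\text{for all }t\ge C\varepsilon^{-\alpha}\log(1/\delta). \tag{15}$$

Conversely, let the noise density be proportional to $(b^2-\|\nu\|^2)^{\alpha-1}$ on $\|\nu\|<b$. Any estimator that has accuracy $\varepsilon$ with probability $1-\delta$ throughout a neighborhood of $w^*$ needs at least $c\,\varepsilon^{-\alpha}\log(1/\delta)$ samples.

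*Proof:* Apply Theorem 1 with a large constant multiple of $\varepsilon$. Since $\beta>1$, the time in (14) is at most $C\mu^{-1}\varepsilon^{1-\beta}=C\varepsilon^{-\alpha}\log(1/\delta)$.

The converse is the classical two-point argument [8]. Let $\varphi$ be the noise density and $g$ a small shift. Points within $2\|g\|$ of the boundary contribute $O(\|g\|^\alpha)$ to $\int(\sqrt{\varphi(x)}-\sqrt{\varphi(x-g)})^2dx$. The other points contribute at most

$$C\|g\|^2\int_{\|g\|}^bx^{\alpha-3}dx=O(\|g\|^\alpha).$$

By (P1), two networks whose weights are $3\varepsilon$ apart have outputs at most $3L\varepsilon$ apart. Given all inputs, their laws for $T$ targets have Hellinger affinity at least $(1-C\varepsilon^\alpha)^T$. The two error probabilities of any test sum to at least half the squared affinity. Hence $2\delta\ge\frac12(1-C\varepsilon^\alpha)^{2T}$, which proves the claim. ∎

*Remark 2:*

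- For Song's increment $\theta=0$, the probability that the final error exceeds $x\mu$ is at most $Ce^{-cx}$, for $x\mu\le\varepsilon_0$.
- The tuning in Corollary 1 uses neither $b$ nor $\alpha$. For example, $\theta=1/2$ and $\kappa\ge1/\lambda$ serve every $\alpha\in(1/2,2)$ and every $b>\Delta_0$.
- For $\theta=1$, take $\log(1/\varepsilon)=e^{c/(2\mu)}$ in (13). The final error is then doubly exponentially small in $1/\mu$, except with exponentially small probability.
- Also for $\theta=1$, the choice $1/\mu=C(\log(1/\delta)+\log\log(1/\varepsilon))$ gives accuracy $\varepsilon$ after $O(\varepsilon^{-\alpha}/\mu)$ samples. By Lemma 3, only $O(\mu^{-1}\log(1/\varepsilon))$ updates are made before that accuracy is reached.
- The proofs use the network only through (P1)–(P3) and the sign property in Lemma 2. They apply unchanged to linear regression with bounded i.i.d. regressors, where each step costs $O(p)$ operations.

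### C. Stalling Below the Threshold

For $\theta=0$ and $\alpha=1$, condition (12) reads $\kappa\lambda>1$. The next theorem shows that the constant 1 cannot be lowered.

***Theorem 2:*** Assume (A1)–(A3) and $\theta=0$. Suppose that $\|\nu\|$ has a density $\pi$ that is continuous on $(0,b]$, with $\pi(b)>0$, and that $a=\kappa\lambda<1$. Let $w_0=w^*-\zeta\bar z$, where $\bar z$ is a unit vector that is not orthogonal to the $\lambda$-eigenspace of $\Sigma$.

For every $\eta>0$ and every sufficiently small $\zeta>0$, with probability at least $1-C_\zeta e^{-c_\zeta/\mu}$, training ends after finitely many updates at weights $w_\infty$ satisfying

$$\zeta^{\frac1{1-a}+\eta}\le\|w_\infty-w^*\|\le\zeta^{\frac1{1-a}-\eta}. \tag{16}$$

*Proof:* Steps 1–3 concern (10) with $r=1$. Their constants do not depend on $\zeta$.

*Step 1 (uniform linearization).* The density $\varphi$ of $\nu$ is uniformly continuous on the shell $\Delta_0/2\le\|\nu\|\le b$. Let $0<s\le s_0$, $\Delta=b-s$, and $\|g\|<\min(s,\Delta_0/2)$. Differentiating the map $e\mapsto e\,1\{\|e\|\ge\Delta\}$, including its jump across the sphere, gives

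$$\partial_gG(g,s)=P(\|g+\nu\|\ge\Delta)\,\mathrm{Id}+\frac1\Delta\int_{\|e\|=\Delta}ee^T\varphi(e-g)\,dS(e).$$

As $g\to0$, this tends uniformly in $s$ to $G_1(s)\,\mathrm{Id}$, where $G_1(s)=P(\|\nu\|\ge\Delta)+\Delta\pi(\Delta)/h$. Moreover,

$$G(0,s)=0,\qquad|D(g,s)-D(0,s)|\le C\|g\|,\qquad D(0,s)=\int_\Delta^bx\pi(x)\,dx\ge cs.$$

With (P1), it follows that as $v\to0$, uniformly in $0<s\le s_0$,

$$M(v,s)=\phi(s)\Sigma v+o(\|v\|),\qquad\phi(s)=\frac{hsG_1(s)}{D(0,s)}. \tag{17}$$

The function $\phi$ is continuous, and $\phi(s)\to1$ as $s\to0$.

*Step 2 (growth along the weakest direction).* Write $v=v_1+v_2$, with $v_1$ in the $\lambda$-eigenspace and $v_2$ orthogonal to it. Choose $a'>a$ such that $\kappa\Sigma\succeq a'\,\mathrm{Id}$ on the orthogonal complement. Fix $k\in(0,1]$ so small that

$$\kappa\,v^T\Sigma v\le\tfrac{1+a}2\|v\|^2\qquad\text{on }\mathcal C=\{\|v_2\|\le k\|v_1\|\}. \tag{18}$$

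Given a small $\eta_1>0$, use (17) to choose $\gamma,s'>0$ with $\kappa\|M(v,s)-\Sigma v\|\le\eta_1\|v\|$ for $\|v\|\le\gamma$ and $s\le s'$. In this region, (10) gives

$$\Big|\frac{d\log\|v_1\|}{d\sigma}-(1-a)\Big|\le2\eta_1\ \text{ on }\mathcal C,\qquad\frac{d\log\|v_2\|}{d\sigma}\le1-a'+\frac{2\eta_1}k\ \text{ on }\partial\mathcal C. \tag{19}$$

For small $\eta_1$, solutions cannot leave $\mathcal C$ while they are in this region.

By (17) and Gronwall's inequality, every solution from the given initial point satisfies, at $s=s'$,

$$v=\frac\zeta{s'}\exp\Big(-\kappa\Sigma\int_{s'}^{s_0}\frac{\phi(s)}s\,ds\Big)\bar z+o(\zeta).$$

The integral diverges as $s'\to0$. After decreasing $s'$, this vector therefore lies in $\mathcal C$ for all small $\zeta$. By (19), $\|v\|$ then reaches $\gamma$, still inside $\mathcal C$, at a value $s=s''$ with

$$c\,\zeta^{1/(1-a-2\eta_1)}\le s''\le C\,\zeta^{1/(1-a+2\eta_1)}. \tag{20}$$

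*Step 3 (escape).* We must exclude convergence to the origin along some other direction. First consider the limit field (7), starting with $\|v\|=\gamma$ and $v\in\mathcal C$. Put

$$\tilde X=(z/\sqrt\kappa,\,s),\qquad\Phi(\tilde X)=\mathbb E(s+\psi\cdot z)_+^2,\qquad\mathcal R=\Phi/\|\tilde X\|^2.$$

After a constant change of time scale, the flow is $\dot{\tilde X}=-\frac12\nabla\Phi$. We use the standard monotonicity of the Rayleigh quotient for homogeneous gradient flows (see, e.g., [20]). Since $\tilde X\cdot\nabla\Phi=2\Phi$, the Cauchy–Schwarz inequality gives

$$\dot{\mathcal R}=\frac{4\Phi^2-\|\nabla\Phi\|^2\|\tilde X\|^2}{2\|\tilde X\|^4}\le0.$$

By (18), initially and hence at all later times,

$$\mathcal R\le\frac{\kappa+(1+a)\gamma^2/2}{\kappa+\gamma^2}=1-c_2,\qquad c_2>0.$$

The time derivative of $\log\|\tilde X\|$ is $-\mathcal R$, while $\dot\sigma=\mathbb E(1+\psi\cdot v)_+\ge1$. Therefore

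$$\frac d{d\sigma}\log\sqrt{1+\|v\|^2/\kappa}=1-\frac{\mathcal R}{\dot\sigma}\ge c_2.$$

After a fixed increase of $\sigma$, we have $\|v\|>2\kappa L+1$.

Now $M(\cdot,s)\to M(\cdot,0)$ locally uniformly, the limit is locally Lipschitz, and $s''\to0$ as $\zeta\to0$. By Gronwall's inequality, for small $\zeta$ the true averaged solution has $2\kappa L<\|v\|<C$ after the same increase of $\sigma$. Thus every averaged solution visits

$$U=\{s_-<s<s_+,\ \ 2\kappa Ls<\|z\|<Cs\},$$

where $s_-$ and $s_+$ are constant multiples of the two bounds in (20). By Lemma 2, it does so within $Q=\{s_-\le s\le s_0,\ \|z\|\le\zeta\}$, in a time bounded in terms of $\zeta$.

*Step 4 (the discrete process).* Fix $\zeta$. We may assume that $\mu$ is small. By Lemma 3 with $I=\{1\}$, with the stated probability there is a time $\tau$ with $X_\tau\in U$ and $\ell_\tau\le C_\zeta\mu$.

Lemma 4 with $r=\|X_\tau\|$ gives convergence and $\|z_\infty\|\le Cs_+$. It also gives $\omega_t\le C\mu$, so $\ell_t\le C_\zeta\mu$ for $t\ge\tau$. Each update raises $\Delta$ by at least $\mu\Delta_0/L$, so there are only finitely many.

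If no update occurs from time $\tau$ on, then $z_\infty=z_\tau$. Otherwise, let $t\ge\tau$ be the time of the last update. Since $\Delta_t\le\|e_t\|\le b+\|g_t\|$, we have $-s_t\le L\|z_t\|+C_\zeta\mu$. By (5),

$$\|z_\tau-z_t\|\le\kappa L(s_\tau-s_t)\le\tfrac12\|z_\tau\|+\kappa L^2\|z_t\|+C_\zeta\mu.$$

In both cases,

$$\|z_\infty\|\ge\frac{\|z_\tau\|}{2(1+\kappa L^2)}-C_\zeta\mu\ge c\,s_--C_\zeta\mu.$$

Choosing $\eta_1$, $\zeta$, and $\mu$ small, in that order, proves (16). ∎

*Remark 3:*

- The diagonal entry of $\Sigma$ for an output weight is a weighted mean of a squared slope times a squared hidden state, divided by $h$. It is less than 1. Hence $\lambda<1$ whenever an output weight is trained, and the choice $\kappa=1$ of [1] falls under Theorem 2. Raising $\kappa$ above $1/\lambda$ removes the stall.
- Noise is necessary for Theorem 1. Suppose that $\nu=0$, that only output weights are trained, and that the hidden state is exact. At every update, $\Delta_t\le\sqrt m\|z_t\|$ and $\|z_0-z_t\|\le\kappa\sqrt m\,\Delta_t$. The weight error therefore never falls below $\|z_0\|/(1+\kappa m)-C\mu$, however small $\Delta_0$ is. Under the conditions of Theorem 1, adding uniform noise to these exact targets makes the error vanish with $\mu$.

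## IV. Examples

The following examples are computed analytically.

*Example 1 (uniform noise):* Let $h=1$, $\theta=0$, and $\rho=1$, and let $\nu$ be uniform on $[-b,b]$. For $|g|\le s$, the interval removed by the dead zone lies inside the support of $e$ and contributes zero to its mean. Hence

$$G(g,s)=g,\qquad D(g,s)=s-\frac{s^2-g^2}{2b}.$$

In this range the dead zone leaves the mean gradient unchanged, while reducing its second moment to $O(s)$. Near the origin, the slowest weight error decays at rate $\kappa\lambda$ and the gap $s$ closes at rate 1. The threshold compares these two rates. Table I lists the consequences of Theorem 1 for this noise.

**TABLE I. Guarantees for $\alpha=1$ at fixed confidence**

| Exponent | Gain condition | Final error at step $\mu$ | Samples for accuracy $\varepsilon$ |
|---|---|---|---|
| $\theta=0$ | $\kappa\lambda>1$ | $O(\mu)$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
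| $\theta=1/2$ | $\kappa\lambda>2/3$ | $O(\mu^2)$ | $O(\varepsilon^{-1})$, optimal |
| $\theta=1$ | $\kappa\lambda>1/2$ | at most $\exp(-e^{c/\mu})$ | $O(\varepsilon^{-1}\log\log(1/\varepsilon))$ |

*Example 2 (binary inputs):* Let $m=h=1$, $u_t\in\{0,1\}$, $W^I\ge0$, and $0\le W^H<1$. Train only $W^O$, with true value $1/4$. Then $x_t\in[1/2,1)$ and $J_t(w^*)=x_t\operatorname{sech}^2(x_t/2)$. It follows that $0.22<\lambda<0.62$ for every normalization. With uniform noise, $\theta=0$, and a small nonzero initial error, training stalls for $\kappa=1$ and ends within $O(\mu)$ for $\kappa=5$.

*Example 3 (all weights trained):* Let $m=h=1$, let $u_t$ be uniform on $[0,1]$, and take true weights $(W^I,W^H,W^O)=(1,0,1)$. Then

$$J_t(w^*)=f'(x_t)\,\big(u_tf'(u_t),\ f(u_{t-1})f'(u_t),\ f(u_t)\big).$$

Only the second entry depends on $u_{t-1}$, and the other two are not proportional. Thus (A3) holds. By continuity it also holds for all nearby networks, including those with nonzero feedback.

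## V. Conclusion

On random data, the limit of adaptive dead zone training is decided by a competition between the decay of the weight error and the growth of the dead zone. Above an explicit gain threshold, the scheme identifies both the weights and the noise bound, and a suitable increment gives the minimax sample size. Below the threshold, the original increment stalls at an error that a smaller step does not remove.

The results are local when hidden weights are trained, and their constants are not explicit in the network size. Sharpness of the threshold is proved only for $\theta=0$ and a positive edge density, and the case $\kappa\lambda=1$ is left open. Truncated gradients, and inputs that contain past targets, also require further study.
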